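# The complexity of minimum cost path problems with several types of relays

Claude

*Autonomous unpublished manuscript*

**Keywords:** Relays; Shortest path problem; Resource constraints; Computational complexity; Approximation schemes

## Abstract

In the *minimum cost path problem with relays* (MCPPR), a weight accumulates along a path and must be reset at relays before it exceeds a bound. This paper studies the problem with a fixed number of weights, where each type of relay resets some of them, relays are paid for at each use, and the data are encoded in binary. With two weights that are reset separately, deciding whether a feasible path exists is $\Pi_2^p$-complete and minimizing the number of relays is PSPACE-complete, even in undirected networks. These results extend to a classification of all fixed families of relay types: feasibility is polynomial, NP-complete, $\Pi_2^p$-complete or PSPACE-complete, and cost minimization is NP-complete or PSPACE-complete. Feasible paths may need exponentially many relays. However, if the bounds may be exceeded by a factor $1+\varepsilon$, a path costing no more than the optimum can be found in time polynomial in the input size and $1/\varepsilon$. If the weights are proportional, there is a fully polynomial approximation scheme that respects the bounds.

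## 1. Introduction

This paper determines the complexity of the *minimum cost path problem with relays* (MCPPR) when several weights are reset by different types of relays. The problem with one weight was studied by Laporte and Pascoal [14]. Several weights arise when a vehicle refuels at some stops and its driver rests at others, or when different devices correct different impairments of a signal.

Let $(\mathcal N,\mathcal A)$ be a directed network with $n$ nodes, no parallel arcs, an origin $s$ and a destination $t\ne s$. Let $K=\{1,\dots,d\}$ index the weights. Each arc $(i,j)$ has a cost $c_{ij}$ and weights $w^k_{ij}$, $k\in K$, and each weight has a bound $W^k>0$. A *relay type* is a non-empty set $T\subseteq K$, and $\mathcal T$ denotes the family of permitted types. An instance specifies which types of $\mathcal T$ are available at each node $i$, together with their costs $r_i^T$. All numbers are non-negative integers written in binary. An edge of an undirected network stands for two opposite arcs with the same data.

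A *path* is a sequence of consecutive *steps*, each of which either traverses an arc or uses a relay available at the current node. As in [14], nodes may be repeated, and $p\diamond q$ denotes concatenation. The cost $f(p)$ is the sum of the costs of the steps of $p$, so a relay is paid for each time it is used.

Cutting $p$ at the relays whose type contains $k$ produces its *$k$-segments*. The path is *$\lambda$-feasible* if, for every $k$, each $k$-segment has $k$-weight at most $\lambda W^k$. It is *feasible* if this holds with $\lambda=1$.

Equivalently, a path carries a *load* $x\in\mathbb Z^d$, initially zero. An arc adds its weights to the load, a relay of type $T$ sets the components in $T$ to zero, and $x_k$ must never exceed $W^k$. Feasibility from a non-zero initial load is defined in the same way. Lowering the initial load never raises a later load.

For fixed $d$ and $\mathcal T$ we consider two problems. The *feasibility problem* asks whether there is a feasible path from $s$ to $t$. The *cost problem* asks whether there is one with cost at most a given integer.

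As an example, let $W^1=W^2=4$, $s=1$ and $t=5$, with the following arcs.

| Arc | (1,2) | (2,3) | (3,2) | (2,4) | (4,3) | (3,5) |
|---|---|---|---|---|---|---|
| Weights | (4,3) | (2,1) | (2,1) | (0,3) | (0,0) | (4,4) |

Type $\{1\}$ is available at node 2 and type $\{2\}$ at node 3. With hats marking relays, $\langle 1,\hat2,\hat3,\hat2,4,\hat3,5\rangle$ is feasible, and every feasible path uses both relays at least twice. The load after the relay at node 2 is $(0,3)$ the first time and $(0,1)$ the second time, and only the latter permits arc $(2,4)$. With a single weight, returning to a relay never helps. With two, we show that exponentially many returns may be necessary.

Call a family of types a *chain* if any two of its members are comparable by inclusion. Call a type *weak* if it leaves at least two weights unchanged, and *strong* otherwise. Our main result is the classification in Table 1. Its first row is known and its second row is elementary. The contribution lies in the last two rows.

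**Table 1.** Complexity for fixed $d$ and $\mathcal T$.

| Weights and relay types | Feasibility problem | Cost problem |
|---|---|---|
| $d=1$ | polynomial | NP-complete |
| $d\ge2$ and $\mathcal T$ is a chain | NP-complete | NP-complete |
| $\mathcal T$ is not a chain, but its weak types form one | $\Pi_2^p$-complete | PSPACE-complete |
| The weak types do not form a chain | PSPACE-complete | PSPACE-complete |

In particular, when each weight has its own relay type, feasibility is polynomial for one weight, $\Pi_2^p$-complete for two and PSPACE-complete for three or more. The table also limits how the problem can be modeled, because the decision version of mixed integer linear programming belongs to NP. Once two relay types are incomparable, no exact mixed integer formulation of the cost problem can be constructed in polynomial time, unless NP = PSPACE.

We also show that, for fixed $d$, this difficulty depends on enforcing the bounds exactly. Every feasible path can be shortened to a $(1+\varepsilon)$-feasible path with polynomially many steps and no larger cost. A compressed description of a $(1+\varepsilon)$-feasible path costing no more than the optimum can be computed with $\mathcal O(n^3\varepsilon^{-4d}\log^{8d+2}(n/\varepsilon))$ arithmetic operations. When the weights are proportional, the bounds can instead be respected exactly and the cost approximated within $1+\varepsilon$.

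Earlier algorithms for paths with relays mostly concern one weight. Cabral et al. [6] study relays in network design. Laporte and Pascoal [14] solve the MCPPR in $\mathcal O(Wm+Wn\log\max\{W,n\})$ time on networks with $m$ arcs. Smith et al. [17] treat replenishment arcs, and Merting et al. [15] study walks with charging nodes. Several resources with resets can be expressed through resource extension functions [13]. For constrained paths without relays, approximation schemes are given in [11], and faster approximation algorithms in [1,2].

The closest hardness results come from verification and motion planning. Brázdil et al. [5] study games with several resources that can be reloaded by arbitrary amounts. Reachability is PSPACE-complete for timed automata with two clocks [9] and for vector addition systems with states and two counters [4]. The former can test a clock against a lower bound, and the latter can both add and subtract. A load here can only grow or return to zero, and is only tested against an upper bound. Eggermont and Woeginger [8] prove a motion planning problem $\Pi_2^p$-complete by forcing a solution to pass through a long range of values, an idea also used in Theorem 1. We are not aware of an earlier classification by relay types.

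Section 2 proves the hardness results for two weights, and Section 3 completes the classification. The approximation schemes are developed in Section 4, and Section 5 concludes.

## 2. The problem with two weights

Throughout this section $d=2$ and $\mathcal T=\{\{1\},\{2\}\}$. We write $\bar k=3-k$. Just after a relay, the load consists of a single number. We use this number as the register of a machine.

A *register system* consists of

- a finite set $Q$ of states, with an initial state $\sigma_0$ and a final state $\sigma_f$;
- a power of two $M$, and an initial value $y_0\in\{0,\dots,M-1\}$;
- for every $(\sigma,\tau)\in Q\times Q$, a Boolean circuit $C_{\sigma\tau}(u,v,z)$, whose inputs are the bits of two numbers $u,v\in\{0,\dots,M-1\}$ and a further bit vector $z$.

A *move* leads from $(\sigma,y)$ to $(\tau,v)$ if $C_{\sigma\tau}(u,v,z)=1$ for some $u\ge y$ and some $z$. Thus the register can be overestimated when it is read, just as a path can behave as though its load were larger. An *accepting run* is a sequence of moves from $(\sigma_0,y_0)$ to $(\sigma_f,0)$.

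**Proposition 1.** *Given a register system, one can construct in polynomial time an undirected instance, with relays available at $2|Q|$ nodes and with some edges marked, that is feasible if and only if the system has an accepting run. If a shortest accepting run has $\ell$ moves, then over the feasible paths from $s$ to $t$ the least number of relays is $\ell+1$, and the least number of traversals of marked edges is $\ell$.*

**Proof.** We first replace each circuit by one equation. Assume that it consists of NAND gates, and introduce a binary variable for each input and each gate. For a gate with inputs $\xi_i,\xi_j$ and output $\xi_l$, introduce a further binary variable $\zeta$ and the equation
$$\xi_i+\xi_j+2\xi_l-\zeta-2=0.$$
This has a solution $\zeta$ exactly when the gate is evaluated correctly. Add the equation $\xi_o-1=0$ for the output gate $o$.

Let $\xi$ be the vector of all variables, let $e_0(\xi),e_1(\xi),\dots$ be the left-hand sides, and put $e(\xi)=\sum_l4^le_l(\xi)$. Since $|e_l(\xi)|\le3$, the first non-zero $e_l(\xi)$, if there is one, is not divisible by 4. Hence $e(\xi)=0$ exactly when $\xi$ describes an accepting evaluation of the circuit. The functions $e(\xi)$, $u(\xi)$ and $v(\xi)$ are affine, with integer coefficients of polynomial length.

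Next we realize affine functions as weights. Suppose that for each weight $k$ we are given an integer affine function $\omega^k$ that is non-negative on $\{0,1\}^g$. The associated *link* consists of a marked edge followed by $g$ diamonds in series. Each diamond has two branches, numbered 0 and 1, of two edges each. If $a$ is the coefficient of $\xi_l$ in $\omega^k$, then branch 1 of diamond $l$ has $k$-weight $\max\{a,0\}$ and branch 0 has $k$-weight $\max\{-a,0\}$. The marked edge has $k$-weight $\min_\xi\omega^k(\xi)$. The elementary paths across the link correspond to the vectors $\xi\in\{0,1\}^g$ and have weights $\omega^k(\xi)$.

Let $E$ be the largest sum of absolute values of the coefficients, including the constant, in any of the functions $e$. Put
$$\Lambda=10M(E+1),\qquad W^1=W^2=3\Lambda.$$
For each $\sigma\in Q$ and $k\in\{1,2\}$, create a *hub* $(\sigma,k)$, at which type $\{k\}$ is available. There are no other relays. For all $\sigma,\tau,k$, place a link from $(\sigma,k)$ to $(\tau,\bar k)$, using the functions of $C_{\sigma\tau}$ and
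$$\omega^k=\Lambda+Me+v,\qquad \omega^{\bar k}=2\Lambda-Me-u. \tag{1}$$
These values differ from $\Lambda$ and $2\Lambda$ by less than $\Lambda/10$. Join $s$ to $(\sigma_0,1)$ by an edge with weights $(3\Lambda,\Lambda+y_0)$. For each $k$, join $(\sigma_f,k)$ to $t$ by an edge with $k$-weight $3\Lambda$ and $\bar k$-weight $2\Lambda$.

Consider a feasible path from $s$ to $t$. Pass to a subpath that visits $s$ and $t$ only at its ends, and repeatedly delete cycles that contain no relay. This preserves feasibility and adds no steps. Apart from its relays, the path now consists of the edge from $s$, some number $h$ of elementary crossings of links, and an edge to $t$.

No link is crossed backwards. Otherwise the last backward crossing ends at a hub $(\sigma,k)$ and has $\bar k$-weight greater than $1.9\Lambda$. It is followed by a forward crossing or an edge to $t$, which also has $\bar k$-weight greater than $1.9\Lambda$. This hub cannot reset $\bar k$, so the bound would be exceeded.

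Let $e^{(j)},u_j,v_j$ be the values selected in crossing $j$. Set $e^{(0)}=e^{(h+1)}=0$, $v_0=y_0$ and $u_{h+1}=0$. Number the hub visits from 0 to $h$. At visit $j$, the weight that the hub cannot reset gives
$$\big(\Lambda+Me^{(j)}+v_j\big)+\big(2\Lambda-Me^{(j+1)}-u_{j+1}\big)\le3\Lambda. \tag{2}$$
Since $v_j\ge0$ and $u_{j+1}<M$, it follows that $e^{(j)}\le e^{(j+1)}$. The first and last of these numbers are zero, so all of them are zero. Every crossing therefore describes an accepting evaluation of its circuit, and (2) reduces to $v_j\le u_{j+1}$. In particular $v_h=0$. The crossings form an accepting run with $h$ moves.

The path traverses $h$ marked edges. It also uses a relay at every hub visit. Indeed, on arrival at a hub $(\sigma,k)$ the $k$-load is $3\Lambda$ if $j=0$, and at least $3\Lambda+v_{j-1}-u_j>2\Lambda$ if $j\ge1$. The next crossing or edge adds at least $\Lambda$. Hence there are at least $h+1$ relays.

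Conversely, given an accepting run with $h$ moves, cross the corresponding links with vectors $\xi$ satisfying $e(\xi)=0$, and use one relay at each hub. Segments that pass through a hub satisfy (2). The two remaining segments are the first and last edges, each of weight $3\Lambda$. The path is feasible, with $h+1$ relays and $h$ traversals of marked edges. □

The first application uses the register as a counter that cannot skip a value.

**Theorem 1.** *The feasibility problem is $\Pi_2^p$-hard, even in undirected planar networks with relays available at only two nodes. There are feasible instances of this kind, with numbers of $\mathcal O(n)$ bits, in which every feasible path from $s$ to $t$ uses $2^{\Omega(n)}$ relays.*

**Proof.** Given a Boolean formula $\varphi$, it is $\Pi_2^p$-complete to decide whether
$$\forall v\in\{0,\dots,2^b-1\}\ \ \exists z:\ \varphi(v,z)=1, \tag{3}$$
where $v$ is represented by its $b$ bits [18]. Take a register system with one state, $M=2^{b+1}$ and $y_0=2^b$. Its circuit accepts when $v=u-1$, $v<2^b$ and $\varphi(v,z)=1$.

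If (3) holds, the system can count down to zero. Conversely, a move lowers the register by at most one. An accepting run must therefore produce every value $v<2^b$, and the move producing $v$ supplies a vector $z$ as required in (3).

Now apply Proposition 1. The network is planar, since it consists of two hubs joined by two links and by a path through $t$, with $s$ attached to one hub. If $\varphi$ is identically true, the circuit has size $\mathcal O(b)$ and every accepting run has at least $2^b$ moves. This gives the second statement. □

Minimization is harder, because a bound on the number of moves prevents the register from being overestimated. We use the following theorem of Cai and Furst [7], which rests on Barrington's theorem [3].

> For every language $\mathcal L$ in PSPACE there are a polynomial $b(\cdot)$ and a polynomial time algorithm with the following property. Given a word $I$ and an integer $0\le v<2^b$, where $b=b(|I|)$, the algorithm computes a map $\pi_v$ from $\{1,\dots,5\}$ to itself, and $I\in\mathcal L$ if and only if $\pi_0\circ\pi_1\circ\dots\circ\pi_{2^b-1}(1)=1$.

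**Theorem 2.** *The cost problem is PSPACE-hard, even in undirected networks with relays available at only ten nodes. This holds when arcs are free and relays have unit cost. It also holds when relays are free and arc costs belong to $\{0,1\}$.*

**Proof.** Given $I$, take $Q=\{1,\dots,5\}$, $\sigma_0=\sigma_f=1$, $M=2^{b+1}$ and $y_0=2^b$. Let $C_{\sigma\tau}$ accept when $v=u-1$, $v<2^b$ and $\pi_v(\sigma)=\tau$. These circuits can be constructed in polynomial time.

An accepting run has at least $2^b$ moves. It has exactly $2^b$ only if every move lowers the register by one, in which case it applies $\pi_{2^b-1},\dots,\pi_0$ in this order. Thus $I\in\mathcal L$ if and only if there is an accepting run with at most $2^b$ moves. By Proposition 1, this is equivalent to the existence of a feasible path from $s$ to $t$ with at most $2^b+1$ relays. It is also equivalent to the existence of one with at most $2^b$ traversals of marked edges. □

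The version with free relays shows that the hardness does not depend on charging a relay at each use.

## 3. The problem with an arbitrary family of relay types

We now fix any $d$ and $\mathcal T$. The upper bounds rest on the fact that comparable types cannot force long paths.

**Proposition 2.** *Let $p$ be feasible from a load $x$, and suppose that the types used by $p$ form a chain. Then some path with the same ends, using only these types, is feasible from $x$, has no larger cost or final load, and has fewer than $n(n+1)^d$ steps.*

**Proof.** We prove the bound $n(n+1)^a$ by induction on the number $a\le d$ of types used. If $a=0$, it suffices to delete cycles.

Otherwise let $T$ be the largest type used. Weights outside $T$ are never reset. Suppose that two relays of type $T$ occur at the same node. The load after the first is no larger than the load after the second, so we can delete the steps following the first, up to and including the second.

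After repeating this operation, at most $n$ relays of type $T$ remain. They separate at most $n+1$ subpaths, each using fewer types. Shorten each of these by induction. No load at the start of a subpath increases, and the number of steps is at most
$$n+(n+1)\big(n(n+1)^{a-1}-1\big)<n(n+1)^a.\qquad\square$$

After a strong relay the load is a single number, so its least attainable value describes everything that can be reached from that relay. This gives a short certificate of infeasibility.

**Proposition 3.** *If the weak types form a chain, then the feasibility problem belongs to $\Pi_2^p$.*

**Proof.** Let $S$ be the set of pairs $(i,T)$ such that $T$ is strong and available at $i$. The *value* after such a relay is the load of the only weight outside $T$, or zero if $T=K$. It determines the whole load.

Consider a vector $y$ assigning to each $(i,T)\in S$ either a value within the relevant bound or $\infty$. Its *sources* are the node $s$ with zero load and, for each finite $y_{iT}$, the node $i$ with the load determined by $y_{iT}$. Call $y$ *closed* if no path that is feasible from a source and uses only weak relays, including an empty path, does either of the following:

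1. it ends at $t$;
2. it ends at a node $i$ where some relay $(i,T)\in S$ would leave a value smaller than $y_{iT}$.

We claim that the instance is infeasible if and only if a closed vector exists.

Suppose that it is infeasible. Let $y_{iT}$ be the least value left by a feasible path from $s$ that ends with the relay $(i,T)$, or $\infty$ if there is no such path. Every source is then attained by a feasible path from $s$. A path of the first kind would contradict infeasibility, and one of the second kind would contradict minimality. Hence $y$ is closed.

Conversely, let $y$ be closed, and suppose that a feasible path from $s$ to $t$ exists. Cut it at its strong relays. We show by induction that each piece starts at the node of a source, with a load at least as large as that of the source. This is true for the first piece. Any piece with this property is also feasible from the source, with no larger final load. If it is followed by $(i,T)$, closedness shows that the actual value left there is at least $y_{iT}$. Thus $y_{iT}$ is finite, and the next piece has the property. The last piece ends at $t$, contradicting closedness.

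The vector $y$ has polynomial length. By Proposition 2, a failure of closedness has a witness of polynomial length. Infeasibility therefore belongs to $\Sigma_2^p$. □

**Theorem 3.** *For every fixed $d$ and $\mathcal T$, the complexities of the feasibility problem and of the cost problem are those given in Table 1.*

**Proof.** Both problems can be solved by guessing a path one step at a time, storing only its current node and load and, for the cost problem, the remaining budget. They therefore belong to PSPACE [16]. If $\mathcal T$ is a chain, they belong to NP by Proposition 2. Membership in $\Pi_2^p$ for the third row is Proposition 3. If $d=1$, feasibility is reachability among $s$, $t$ and the relay nodes, where $i$ is joined to $j$ when the least weight of a path from $i$ to $j$ is at most $W^1$.

Without relays, the cost problem with one weight and the feasibility problem with two weights are the shortest weight-constrained path problem, which is NP-complete [10, ND30]. Further weights can be set to zero. This settles the first two rows.

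Now let $T_1,T_2\in\mathcal T$ be incomparable. Rename the weights so that $1\in T_1\setminus T_2$ and $2\in T_2\setminus T_1$. In the networks of Section 2, replace type $\{k\}$ by $T_k$ and set all other weights to zero. Theorems 1 and 2 show that feasibility is $\Pi_2^p$-hard and that the cost problem is PSPACE-hard.

It remains to prove that feasibility is PSPACE-hard when $T_1$ and $T_2$ are both weak. Start from the network of Theorem 2. There are two cases.

1. Some weight lies outside $T_1\cup T_2$. It is never reset. Give it the value 1 on marked edges, the value 0 elsewhere, and the bound $2^b$. The instance is then feasible exactly when $I\in\mathcal L$.

2. $T_1\cup T_2=K$. Since both types are weak, $T_1\setminus T_2$ and $T_2\setminus T_1$ each have at least two members. Choose further weights $1'\in T_1\setminus T_2$ and $2'\in T_2\setminus T_1$, with bounds $3\Lambda$. On each link leaving $(\sigma,k)$, supplement (1) with
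$$\omega^{k'}=\Lambda-v,\qquad \omega^{\bar k'}=2\Lambda+u.$$
Give the edge from $s$ the $2'$-weight $\Lambda-y_0$, and set the other new weights on edges at $s$ and $t$ to zero. For the paths described in the proof of Proposition 1, the new constraints are precisely $u_{j+1}\le v_j$ for $0\le j<h$. Together with (2), they force $u_{j+1}=v_j$. Every move must then lower the register by one, and again the instance is feasible exactly when $I\in\mathcal L$. □

The binary encoding is essential. As in [14], a shortest path computation over pairs consisting of a node and a load solves both problems. There are $n\prod_k(W^k+1)$ such pairs, so this method is pseudo-polynomial for fixed $d$.

## 4. Approximation schemes

In this section $d$ is fixed, $\mathcal T$ is arbitrary and $0<\varepsilon\le1$. Both schemes summarize a subpath by what happens near its ends, as is done for segments of routes in [13].

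Let $J(q)$ be the set of weights reset by a path $q$. Let $\alpha_k(q)$ and $\beta_k(q)$ be the $k$-weights of its first and last $k$-segments. Both equal the total $k$-weight if $k\notin J(q)$. We have $J(q\diamond q')=J(q)\cup J(q')$ and
$$
\begin{aligned}
\alpha_k(q\diamond q')&=\begin{cases}\alpha_k(q)&\text{if }k\in J(q),\\ \alpha_k(q)+\alpha_k(q')&\text{otherwise,}\end{cases}\\
\beta_k(q\diamond q')&=\begin{cases}\beta_k(q')&\text{if }k\in J(q'),\\ \beta_k(q)+\beta_k(q')&\text{otherwise.}\end{cases}
\end{aligned}
\tag{4}
$$
The only new $k$-segment created by concatenation has weight $\beta_k(q)+\alpha_k(q')$.

Say that $q'$ *replaces* $q$ if the two paths have the same ends, $J(q')=J(q)$, $\alpha(q')\le\alpha(q)$ and $\beta(q')\le\beta(q)$. The preceding formulas give a *substitution rule*: if $q'$ replaces a subpath $q$ of $p$, and both $p$ and $q'$ are $\lambda$-feasible, then substituting $q'$ for $q$ gives a $\lambda$-feasible path that replaces $p$.

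We also use a decomposition known for words as the arch factorization [12]. Let $J=J(p)\ne\emptyset$. Cut off the shortest initial subpath that resets all of $J$, and repeat for as long as possible. This gives
$$p=B_1\diamond\dots\diamond B_h\diamond\rho,\qquad h\ge1. \tag{5}$$
Each *block* $B_l$ resets all of $J$ and consists of a *body* followed by one relay. Each body, and the remainder $\rho$, resets a proper subset of $J$. For $k\in J$, every $k$-segment lies within two consecutive terms of (5).

### 4.1. Arbitrary weights

Scale the weights so that every bound equals 1, and delete the arcs that have a weight greater than 1.

A long path can be shortened by removing a cycle between two similar loads. The difficulty is that many such removals could affect the same segment, and their errors would add up. Removing whole blocks prevents this.

**Proposition 4.** *Let $0<\eta\le1$ and $L_a=n\big(2n(2/\eta)^d\big)^a$. Every feasible path $p$ with $|J(p)|\le a$ is replaced by a $(1+\eta)$-feasible path with no larger cost and fewer than $L_a$ steps.*

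**Proof.** We use induction on $a$. For $a=0$, delete cycles. Otherwise we may assume $|J(p)|=a$, and we consider (5).

The *class* of a block $B$ consists of its last node and the numbers $\lfloor\beta_k(B)/\eta\rfloor$, $k\in J$. There are at most $\Gamma=n(2/\eta)^d$ classes. As long as two remaining blocks $B_i,B_j$ with $i<j<h$ have the same class, delete the remaining blocks with indices in $\{i+1,\dots,j\}$. The blocks $B_1$ and $B_h$ survive, and at most $\Gamma+1$ blocks remain.

The deletions preserve the following property: if $B_l$ immediately follows $B_i$, then $B_i$ has the class of $B_{l-1}$. Consequently the remaining blocks, followed by $\rho$, form a path $\bar p$. For consecutive blocks and $k\in J$,
$$\beta_k(B_i)+\alpha_k(B_l)\le\beta_k(B_{l-1})+\eta+\alpha_k(B_l)\le1+\eta.$$
All other $k$-segments lie in one block or in $B_h\diamond\rho$, and have weight at most 1. Moreover, $\alpha_k$ is determined by $B_1$ and $\beta_k$ by $B_h\diamond\rho$, so neither changes. For $k\notin J$, the total weight does not increase. Thus $\bar p$ is $(1+\eta)$-feasible and replaces $p$.

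The surviving bodies and $\rho$ are subpaths of the original path. They are therefore feasible, and they reset fewer than $a$ weights. Shorten them by induction and apply the substitution rule. The result is $(1+\eta)$-feasible, replaces $p$, has no larger cost, and has fewer than $(\Gamma+2)L_{a-1}\le L_a$ steps. □

The algorithm builds paths by repeated doubling with rounding, a standard technique for approximate shortest paths (see, for example, [19]). Put
$$\eta=\varepsilon/8,\qquad L=L_d,\qquad D=\lceil\log_2L\rceil,\qquad \mu=\eta/L,\qquad \delta=\varepsilon/(4D).$$
*Rounding* a number means raising it to the nearest member of $\{\mu(1+\delta)^l:l=0,1,\dots\}$ that is at least as large.

A label $[i,j,J,\alpha,\beta]$ represents a path from $i$ to $j$ that resets exactly $J$. The entries of $\alpha$ and $\beta$ are rounded upper bounds on the weights of its first and last segments. Each label is stored with the cost of its path, and with either its single step or pointers to the two records from which it was formed. Records of earlier rounds are kept unchanged.

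**Algorithm 1.** *Determination of a $(1+\varepsilon)$-feasible path costing no more than the optimum*

```
1  X_0 ← rounded labels of all single steps, each with its least cost
2  For a = 1,…,D Do
3    X_a ← X_{a−1}
4    Forall [i,j,J,α,β] and [j,l,J',α',β'] in X_{a−1} Do
5      If β_k + α'_k ≤ 1+ε for every k Then
6        Compute α'', β'' by (4) and round their entries
7        Store [i,l,J∪J',α'',β''] in X_a with the sum of the two
         costs, unless it is already there with no larger cost
8      EndIf
9    EndFor
10 EndFor
11 Return a cheapest label from s to t in X_D,
   or report infeasibility if there is none
```

**Theorem 4.** *For fixed $d$, Algorithm 1 either correctly reports that the instance is infeasible, or returns a compressed description of a $(1+\varepsilon)$-feasible path from $s$ to $t$ that costs no more than any feasible one. It performs $\mathcal O(n^3\varepsilon^{-4d}\log^{8d+2}(n/\varepsilon))$ arithmetic operations. The described path has $\mathcal O(n^{d+1}\varepsilon^{-d^2})$ steps and can be listed by following the pointers.*

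**Proof.** By (4), the entries of a label bound the true values from above. Line 5 tests the only new segment for each weight. Hence every stored path is $(1+\varepsilon)$-feasible. A path in $X_a$ has at most $2^a$ steps, and $2^D<2L$.

Suppose that the instance is feasible. Apply Proposition 4 to an optimal path, obtaining $p'$. Let $q$ be a subpath of $p'$ with $|q|$ steps, where $1\le|q|\le2^a$. We claim that $X_a$ contains a label with the ends and reset set of $q$, with cost at most $f(q)$, and with
$$\alpha_k\le(1+\delta)^{a+1}\big(\alpha_k(q)+\mu|q|\big),\qquad \beta_k\le(1+\delta)^{a+1}\big(\beta_k(q)+\mu|q|\big). \tag{6}$$

This holds for single steps. Otherwise split $q$ into non-empty subpaths $q_1,q_2$ with at most $2^{a-1}$ steps each, and take their labels by induction. The sum tested in line 5 is at most
$$(1+\delta)^a\big(\beta_k(q_1)+\alpha_k(q_2)+\mu|q|\big)\le(1+\delta)^D(1+2\eta)\le\exp(\varepsilon/2)\le1+\varepsilon.$$
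The two labels are therefore combined. Their entries are at least $\mu$, so rounding loses at most one further factor $1+\delta$. This proves (6). Taking $q=p'$ and $a=D$ gives the cost guarantee.

In every label, $\alpha_k=\beta_k$ for $k\notin J$. Each entry computed in line 6 is thus, before rounding, either an old entry or a sum tested in line 5. All entries lie between $\mu$ and 4, and so take at most $G=\mathcal O(\varepsilon^{-1}\log^2(n/\varepsilon))$ values. There are at most $2^dG^{2d}$ labels for each pair of nodes. Each of the $D=\mathcal O(\log(n/\varepsilon))$ rounds examines $\mathcal O(n^3G^{4d})$ pairs of labels, and rounding by binary search takes $\mathcal O(\log G)$ operations. The stated bound follows. □

### 4.2. Proportional weights

Suppose now that all weights measure the same quantity, such as distance, and only their bounds differ. After scaling, $w^k_{ij}=w_{ij}$ for every $k$. Write $w(q)$ for the total weight of a path.

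We need the usual rounding method for constrained shortest paths [11], in the following form. Given two nodes of a network without relays and $0<\delta\le1$, one can compute a set of elementary paths between them such that, for every path $q$ between them, some member has weight at most $w(q)$ and cost at most $(1+\delta)f(q)$. The time is polynomial in the input size and $1/\delta$. We call this a *representative set*.

To obtain it in a network with $\nu$ nodes, consider each power of two $\Theta$ up to twice the total cost, including $\Theta=1$. Round the costs up to multiples of $\delta\Theta/(2\nu)$, and use dynamic programming to find a least weight path for each rounded budget up to $2\Theta$. An elementary path with cost in $(\Theta/2,\Theta]$ gains at most $\delta\Theta/2$ by rounding, and a path of cost zero gains nothing.

**Theorem 5.** *For fixed $d$ and proportional weights, feasibility can be decided in polynomial time. If the instance is feasible, a feasible path costing at most $1+\varepsilon$ times the optimum can be found in time polynomial in the input size and $1/\varepsilon$.*

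**Proof.** Put $\delta=\varepsilon/(2d+2)$. We construct lists $P_0\subseteq\dots\subseteq P_d$ of feasible paths with the following property. Every feasible path $p$ with $|J(p)|\le a$ is replaced by some $p'\in P_a$ satisfying
$$w(p')\le w(p),\qquad f(p')\le(1+\delta)^{a+1}f(p). \tag{7}$$
For $P_0$, take the feasible members of a representative set for each pair of nodes, including the empty paths.

Suppose that $P_{a-1}$ is known, and include its members in $P_a$. For each $J\subseteq K$ with $|J|=a$, form an auxiliary network. Its nodes are the paths that consist of a member of $P_{a-1}$ followed by one relay and that reset exactly $J$. It has an arc from $B$ to $B'$, with the cost and weight of $B'$, whenever $B\diamond B'$ is a feasible path.

Compute a representative set for each pair of auxiliary nodes. Expand each of its members into a concatenation of blocks, and append in turn each $\rho\in P_{a-1}$ with $J(\rho)\subset J$. Add the result to $P_a$ whenever it is a feasible path.

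To verify (7), let $p$ be feasible with $J(p)=J$, and decompose it as in (5). Substitute members of $P_{a-1}$ for its bodies and its remainder. This gives a feasible path
$$\tilde p=\tilde B_1\diamond\dots\diamond\tilde B_h\diamond\tilde\rho$$
that replaces $p$, has no larger weight, and costs at most $(1+\delta)^af(p)$. Its blocks form an auxiliary path. Exchange that auxiliary path for its representative, and call the result $p'$. Then $p'$ satisfies both inequalities in (7).

For $k\in J$, every $k$-segment of $p'$ lies in two consecutive blocks or in $\tilde B_h\diamond\tilde\rho$, so it respects its bound. The values $\alpha_k$ and $\beta_k$ are those of $\tilde p$, because the first block, the last block and the remainder are unchanged. For $k\notin J$, the only segment has weight $w(p')\le w(\tilde p)$. Thus $p'$ is feasible, belongs to $P_a$ and replaces $p$.

Each stage takes time polynomial in the total size of the preceding list, the input size and $1/\delta$. There are only $d+1$ stages. The instance is feasible exactly when $P_d$ contains a path from $s$ to $t$, and $(1+\delta)^{d+1}\le1+\varepsilon$ gives the cost guarantee. □

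## 5. Conclusions

We have classified the feasibility and cost problems for every fixed family of relay types, with data encoded in binary. When the types form a chain, both problems remain in NP. Two incomparable types can force exponentially long paths and make the cost problem PSPACE-complete. Feasibility is then PSPACE-complete if two weak types are incomparable, and $\Pi_2^p$-complete otherwise.

For a fixed number of weights, a small relaxation of the bounds restores paths of polynomial length and permits a cost no greater than the optimum in polynomial time. Proportional weights admit an approximation scheme without any such relaxation. Both schemes assume that relays are paid for at each use. Their running times grow quickly with the number of weights, and they have not been tested computationally.
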